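# Sharp Bounds for Stable Approximation by Affine-Invariant Dictionaries

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the approximation of $d$-variate functions of smoothness $r$ by $n$ normalized affine images of a function $\phi$, when the Euclidean norm of the coefficients is at most $K$ times the norm of the target. For $d\ge3$ and every Schwartz function $\phi$ with nonzero mean, the worst case $L_2$ error has the exact order $(nK^2)^{-r/d}$, uniformly in $1\le K\le(\log n)^\gamma$, for any $\gamma<1/2$. The exponent $1/2$ cannot be increased. The lower bound holds for all $d$ and $K$, and also for wavelet, Gabor, and polyhedral spline dictionaries. For methods with bounded $K$, including matching pursuit, it removes the logarithm from the bound of Maiorov and Meir. Random test functions are shown to be too easy to give this result. The hard functions come instead from an explicit theta series over $\mathbb Z[\sqrt2]$, which has the power of white noise but bounded correlation with all atoms of the dictionary.**

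***Index Terms*—Affine invariance, approximation error, matching pursuit, noiselets, stability, theta series.**

## I. Introduction

A basic question about redundant dictionaries is whether the freedom to choose the position, orientation, and shape of every atom improves on a single basis. On the Sobolev class of smoothness $r$ in $d$ variables, $n$ terms of a wavelet basis give an error of order $n^{-r/d}$. Maiorov and Meir [14] proved that $n$ arbitrary affine images of a rational, exponential, or spline function leave an error of at least $c(n\log n)^{-r/d}$. Whatever is gained by redundancy lies between these two expressions.

Lower bounds without the logarithm are known for a fixed orthonormal system [11], for parameters that depend continuously on the target [4], and for a choice among $C^n$ subspaces [21]. None of these settings contains a greedy search through an affine-invariant dictionary. Entropy arguments apply to such dictionaries, but they lose a logarithm even when the parameters are bounded [17]. Sharp exponents are available for ridge functions with bounded coefficients on their variation spaces [19], and for arbitrary functions of fewer than $d$ variables [6]. Upper bounds for general kernels and for Gaussians may be found in [13], [9], [5].

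In this work we show that the gain from redundancy is governed by the size of the coefficients. Let their Euclidean norm be at most $K$ times the $L_2$ norm of the target. Then, for $d\ge 3$ and nearly up to the point where the bound of [14] takes over, the worst case error has the order $(nK^2)^{-r/d}$. Thus a method with bounded $K$ gains only a constant over a basis, while doubling $K$ is worth as much as quadrupling the number of terms.

The usual way to prove a lower bound is to show that most sums of bumps with signs $\pm1$ are hard to approximate. That route is closed here. For $d\ge3$ we prove that most sums of $m$ bumps need only $O(m/\log m)$ terms with $K=1$, whereas the worst function at the same resolution needs $cm$ terms. We therefore construct the hard functions explicitly.

The closest earlier constructions are the theta sums of Hardy and Littlewood [10], the Rudin–Shapiro sequence [18], and the noiselets of Coifman, Geshwind, and Meyer [2]. They have square-root cancellation on intervals or against Haar–Walsh wavelet packets, and their tensor products handle atoms aligned with the axes. We need this cancellation for all orientations and eccentricities at once, and know of no earlier function that has it. Our construction uses a form over a number field that is indefinite in one embedding and definite in the other. This device is standard for arithmetic groups, and Kazhdan [12] combined it with the Weil representation. The Weil representation over finite fields was used to build incoherent dictionaries in [8].

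The upper bound uses Maurey's sampling argument (see [1]) and Riesz products. It exploits the principle, familiar for random dictionaries from sparse regression codes [22], that the choice of one atom among polynomially many can convey logarithmically many bits.

Throughout, $c,C,C_1,\ldots$ are positive constants that may depend on $d,r,\gamma$ and the dictionary. They never depend on $n$, $K$, the target, or the scale parameters $N$ and $L$. An estimate containing $C_M$ holds for every $M>0$.

## II. Preliminaries

Write $I^d=[0,1]^d$, $e(t)=e^{2\pi it}$, $\hat g(\xi)=\int g(x)e(-x\cdot\xi)\,dx$, and $\phi_0(x)=2^{d/4}e^{-\pi|x|^2}$. A *dictionary* is a set of unit vectors of $L_2(\mathbb R^d)$, called atoms. For $\|\phi\|_2=1$, the affine-invariant dictionary generated by $\phi$ and its modulated version are

$$H(\phi)=\{|\det A|^{1/2}\phi(A(x-y)):A\in GL_d(\mathbb R),\ y\in\mathbb R^d\},$$

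$$H^*(\phi)=\{e(\omega\cdot x)g(x):g\in H(\phi),\ \omega\in\mathbb R^d\}.$$

*Definition 1 (Sobolev Class):* For a positive integer $r$, let $W_p^{r,d}$ be the set of real functions on $I^d$ with $\|D^kf\|_{L_p(I^d)}\le1$ for all $|k|\le r$.

*Definition 2 (Stable Approximation Error):* For a dictionary $\mathcal D$, put

$$\sigma_{n,K}(f,\mathcal D)_q=\inf\Big\{\Big\|f-\sum_{k=1}^nc_kg_k\Big\|_{L_q(I^d)}:\ g_k\in\mathcal D,\ \sum_{k=1}^n|c_k|^2\le K^2\|f\|_{L_2(I^d)}^2\Big\}.$$

Its supremum over $f\in W_p^{r,d}\cap L_2$ is denoted by $\mathrm{dist}_{n,K}(W_p^{r,d},\mathcal D,L_q)$.

Complex coefficients are allowed in our lower bounds, and only real ones are used in our upper bounds. Splitting each term into $j$ equal parts shows that

$$\sigma_{jn,K/\sqrt j}\le\sigma_{n,K}.\tag{1}$$

Our main result says that, for the worst case error and up to constants, this inequality can be reversed.

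The lower bound requires no algebraic structure of the atoms. We use only the following regularity condition.

*Definition 3 (Admissible Dictionary):* Let $\|g\|_{\mathcal A}$ be the infimum of all $t>0$ such that $g/t$ lies in the $L_2$-closed absolutely convex hull of $H^*(\phi_0)$. A dictionary is *admissible* if it is bounded in this norm.

*Lemma 2.1:* The following dictionaries are admissible:

1) $H^*(\phi)$, for every Schwartz function $\phi$;
2) $H^*(\phi)$, when $\phi$ is a tensor product of compactly supported univariate functions, each of bounded variation or Hölder continuous with exponent greater than $1/2$;
3) for fixed $s$, the unit vectors that are polynomials of degree at most $s$ on each of at most $s$ simplices with disjoint interiors, and vanish elsewhere.

*Proof:* The norm $\|\cdot\|_{\mathcal A}$ is invariant under modulations and normalized affine substitutions. It obeys the triangle inequality for series and integrals that converge in $L_2$, and it is submultiplicative for tensor products.

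For 1), use the inversion formula $\phi=\iint\langle\phi,g_{y,\omega}\rangle g_{y,\omega}\,dy\,d\omega$, where $g_{y,\omega}=e(\omega\cdot x)\phi_0(x-y)$ [7]. The coefficient function is rapidly decreasing, so $\|\phi\|_{\mathcal A}<\infty$.

For 2), each factor has $L_1$ modulus of continuity $O(t^\alpha)$ for some $\alpha>1/2$. Expand it in the Meyer wavelet basis, which is generated by Schwartz functions [16]. The absolute values of the coefficients at level $j\ge0$ sum to $O(2^{j(1/2-\alpha)})$. Now apply 1).

For 3), affine invariance and the equivalence of norms in finite dimension reduce the claim to $\|P1_T\|_{\mathcal A}<\infty$, for a polynomial $P$ and one fixed simplex $T$. Choose functions $\chi_v\in C_c^\infty$, indexed by the vertices, that sum to one on $T$, with $\chi_v$ supported where the barycentric coordinate of $v$ is positive. Then $\chi_v1_T=\chi_v1_{T_v}$, where $T_v$ is the parallelepiped spanned by the edges at $v$. By 2), $\|1_{T_v}\|_{\mathcal A}<\infty$. Multiplication by $P\chi_v$ is an absolutely convergent integral of modulations, so it preserves finiteness of the norm. □

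Case 2) contains the Haar and Daubechies wavelets and the B-splines. Case 3) contains the normalized restrictions to $I^d$ of the ridge functions $(a\cdot x+b)_+^k$.

We quote the following result for comparison.

*Lemma 2.2 ([14, Sec. III-B]):* For $n\ge2$ and every $K$,

$$\mathrm{dist}_{n,K}(W_\infty^{r,d},H(\phi_0),L_1)\ge c(n\log n)^{-r/d}.$$

The argument has three parts.

- We construct a distribution whose squared correlation with an atom is a sum over a lattice. The lattice depends on the atom, but an arithmetic inequality prevents it from having short vectors.
- We smooth this distribution to obtain hard Sobolev functions.
- For the upper bound, we deliberately sample an integral representation of the target with too few terms. The error is large but random, and can be removed with few additional elongated atoms.

## III. Lower Bounds for Stable Approximations

The conclusion of this section and the next is that, under the hypotheses of Theorem 4.1,

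$$\boxed{\mathrm{dist}_{n,K}(W_p^{r,d},H(\phi),L_q)\asymp(nK^2)^{-r/d}.}$$

The lower bound holds in greater generality.

*Theorem 3.1:* Let $\mathcal D$ be admissible, $d\ge1$, and $1\le p,q\le\infty$. For all $n\ge1$ and $K\ge1$,

$$\mathrm{dist}_{n,K}(W_p^{r,d},\mathcal D,L_q)\ge c(nK^2)^{-r/d}.$$

### A. A Theta Series

Let $\mathcal O=\mathbb Z[\sqrt2]$. Write $a'$ for the conjugate of $a$, obtained by replacing $\sqrt2$ with $-\sqrt2$. Vectors are conjugated coordinatewise. With $\lambda=2^{1/4}$, define

$$\Theta(x)=2^d\sum_{a\in\mathcal O^d}e^{-\pi|a'|^2}\,e\Big(\frac\lambda2|x|^2+a\cdot x+\frac{|a|^2}{4\lambda}\Big).\tag{2}$$

To interpret this series, introduce the operator

$$Ug(y)=\int g(x)\,e\Big(\frac\lambda2|x|^2+x\cdot y+\frac{|y|^2}{4\lambda}\Big)dx.$$

It is unitary on $L_2$ and continuous on the Schwartz space. The set $\Gamma=\{(a,a'):a\in\mathcal O^d\}$ is a lattice in $\mathbb R^{2d}$ of covolume $8^{d/2}$. Its dual is

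$$\Gamma^*=\{(b,-b')/\sqrt8:b\in\mathcal O^d\},$$

since $(a\cdot b-a'\cdot b')/\sqrt8$ is always an integer and the two covolumes are reciprocal. For a Schwartz function $g$ and $z,\zeta\in\mathbb R^{2d}$, set

$$F=Ug\otimes\phi_0,\qquad \Theta_{z,\zeta}(g)=8^{d/4}\sum_{v\in\Gamma}F(z+v)e(\zeta\cdot v).\tag{3}$$

Each $\Theta_{z,\zeta}$ is a tempered distribution, and (2) stands for $\Theta_{0,0}$.

We use the ambiguity function

$$R_g(x,\xi)=\int g(t+x)\overline{g(t)}\,e(-\xi\cdot t)\,dt.$$

It is a Schwartz function whenever $g$ is, and $|R_{\phi_0}(x,\xi)|=e^{-\pi(|x|^2+|\xi|^2)/2}$. For $a,b\in\mathcal O^d$ put

$$x_{ab}=\frac{b-\lambda a}{\sqrt8},\qquad \xi_{ab}=-\frac{\lambda(b+\lambda a)}{\sqrt8}.$$

*Lemma 3.1:* For every $z,\zeta$ there are numbers $\epsilon_{ab}$ of modulus one, with $\epsilon_{00}=1$, such that for all Schwartz functions $g$

$$|\Theta_{z,\zeta}(g)|^2=\sum_{a,b\in\mathcal O^d}\epsilon_{ab}\,R_g(x_{ab},\xi_{ab})\,e^{-\pi(|a'|^2+|b'|^2/8)/2}.\tag{4}$$

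*Proof:* Expand the square in (3) and group the pairs of lattice points by their difference $v$. Poisson summation for the function $t\mapsto F(t+v)\overline{F(t)}$ gives the absolutely convergent series

$$|\Theta_{z,\zeta}(g)|^2=\sum_{v\in\Gamma}\sum_{v^*\in\Gamma^*}e(\zeta\cdot v+z\cdot v^*)R_F(v,v^*).$$

Here $R_F(v,v^*)=R_{Ug}(a,b/\sqrt8)\,R_{\phi_0}(a',-b'/\sqrt8)$.

Multiplying a function by $e(\mu|t|^2/2)$ changes $R(x,\xi)$ into $e(\mu|x|^2/2)R(x,\xi-\mu x)$. By Plancherel's identity, taking the inverse Fourier transform changes it into $e(x\cdot\xi)R(\xi,-x)$. The operator $U$ is a product of three such operations. Hence, up to a unimodular factor that is independent of $g$ and equals one at the origin, $R_{Ug}(a,b/\sqrt8)$ is

$$R_g(x,-a-\lambda x),\qquad x=\frac b{\sqrt8}-\frac a{2\lambda}.$$

Since $2\lambda^2=\sqrt8$, the two arguments are $x_{ab}$ and $\xi_{ab}$. □

The arithmetic enters only through the next lemma.

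*Lemma 3.2:* If $(a,b)\ne(0,0)$, $A\in GL_d(\mathbb R)$, and $N>0$, then

$$|NAx_{ab}|^2+|A^{-T}\xi_{ab}|^2+|a'|^2+|b'|^2\ge\tfrac12\sqrt N.$$

*Proof:* The number $Q=|b|^2-\sqrt2|a|^2$ belongs to $\mathcal O$. Its conjugate $Q'=|b'|^2+\sqrt2|a'|^2$ is positive. Thus $QQ'$ is a nonzero integer, and $|Q|Q'\ge1$. Moreover,

$$(Ax_{ab})\cdot(A^{-T}\xi_{ab})=x_{ab}\cdot\xi_{ab}=-\lambda Q/8.$$

The expression in the lemma is therefore at least

$$\frac{N\lambda|Q|}4+\frac{Q'}{\sqrt2}\ge\frac{N|Q|+Q'}4\ge\frac{\sqrt N}2.\qquad\square$$

*Theorem 3.2:* For every Schwartz function $\phi$ of norm one,

$$\sup_{z,\zeta}\ \sup_{g\in H^*(\phi)}|\Theta_{z,\zeta}(g)|<\infty.$$

*Proof:* If $g\in H^*(\phi)$ has matrix $A$, then $|R_g(x,\xi)|=|R_\phi(Ax,A^{-T}\xi)|$. By (4), $|\Theta_{z,\zeta}(g)|^2$ is at most the sum of one fixed rapidly decreasing function over the points

$$(Ax_{ab},A^{-T}\xi_{ab},a',b')\in\mathbb R^{4d}.$$

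These points depend additively on $(a,b)$. By Lemma 3.2 with $N=1$, their mutual distances are at least $2^{-1/2}$. Every unit cube thus contains a number of them bounded in terms of $d$ alone, and the sum is bounded independently of $A$. □

*Remark 1:* The conjugate coordinates are essential to this argument. For $d\ge3$, no lattice in $\mathbb R^{2d}$ keeps the form $x\cdot\xi$ away from zero on its nonzero points. This follows from Meyer's theorem on rational quadratic forms and Margulis's solution of the Oppenheim conjecture.

### B. Test Functions

Fix a real $\chi\in C_c^\infty((0,1)^d)$ with $\|\chi\|_2=1$, and put

$$\psi_N(x)=N^{d/2}\phi_0(Nx),\qquad\Theta_N(y)=\Theta(\psi_N(\cdot-y)).$$

Let $u_N$ be whichever of $\chi\,\mathrm{Re}\,\Theta_N$ and $\chi\,\mathrm{Im}\,\Theta_N$ has the larger $L_2$ norm. These functions do not depend on the dictionary.

*Lemma 3.3:* For all sufficiently large $N$,

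$$\|u_N\|_2\ge\tfrac12,\qquad \|D^ku_N\|_\infty\le C_kN^{|k|},\qquad \Big|\int u_Ng\Big|\le CN^{-d/2}\|g\|_{\mathcal A}.\tag{5}$$

*Proof:* The derivative bounds follow from Theorem 3.2, applied to the derivatives of $\phi_0$.

Next, insert $g=\psi_N(\cdot-y)$ in (4), multiply by $\chi(y)^2$, and integrate in $y$. We have $R_g(x,\xi)=e(-\xi\cdot y)R_{\psi_N}(x,\xi)$, and the term $a=b=0$ contributes one. Therefore

$$\big|\|\chi\Theta_N\|_2^2-1\big|\le\sum_{(a,b)\ne0}e^{-\pi|Nx_{ab}|^2/2}\,\big|\widehat{\chi^2}(\xi_{ab})\big|\,e^{-\pi(|a'|^2+|b'|^2/8)/2}.$$

This is the sum of a fixed rapidly decreasing function over the points $(Nx_{ab},\xi_{ab},a',b')$. By Lemma 3.2, these points are at distance at least $2^{-1/2}N^{1/4}$ from each other and from the origin. The sum tends to zero, which gives the first bound.

Finally, let $g\in H^*(\phi_0)$. Then $\int\chi\Theta_Ng=\Theta(\psi_N*(\chi g))$, and

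$$(\psi_N*(\chi g))(x)=\iint\psi_N(t)\hat\chi(\omega)\,e(\omega\cdot(x-t))g(x-t)\,dt\,d\omega,$$

with convergence in the Schwartz space. Each function $e(\omega\cdot(x-t))g(x-t)$ is a unimodular multiple of an element of $H^*(\phi_0)$. Theorem 3.2 gives

$$\Big|\int\chi\Theta_Ng\Big|\le C\|\psi_N\|_1\|\hat\chi\|_1\le CN^{-d/2}.$$

Since $H^*(\phi_0)$ is closed under complex conjugation, the same estimate holds for $u_N$. Since $u_N\in L_2$, it extends to the closed absolutely convex hull. □

*Proof of Theorem 3.1:* By (5), $f=c_1N^{-r}u_N$ belongs to $W_\infty^{r,d}\subseteq W_p^{r,d}$ for a small constant $c_1$. If $h=\sum_{k\le n}c_kg_k$ satisfies the constraint in Definition 2, then

$$\Big|\int hu_N\Big|\le CN^{-d/2}\sum_k|c_k|\le CN^{-d/2}\sqrt n\,K\|f\|_2.$$

Take $N=C_1(nK^2)^{1/d}$, with $C_1$ so large that Lemma 3.3 applies and the right side is at most $\|f\|_2/4$. As $\int fu_N=\|f\|_2\|u_N\|_2\ge\|f\|_2/2$, we obtain

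$$\|f-h\|_{L_q(I^d)}\ge\|f-h\|_{L_1(I^d)}\ge\frac{\|f\|_2}{4\|u_N\|_\infty}\ge cN^{-r}.\qquad\square$$

### C. General Ellipsoids

Theorem 3.2 also has a consequence for classes unrelated to Sobolev smoothness.

*Corollary 3.1:* There are a probability space $\Omega$ and a linear isometry $J:L_2(\mathbb R^d)\to L_2(\Omega)$ such that $\|Jg\|_{L_\infty(\Omega)}\le C\|g\|_{\mathcal A}$. Consequently, every centered ellipsoid contained in the closed absolutely convex hull of an admissible dictionary has semiaxes satisfying $\sum_i\alpha_i^2\le C$.

*Proof:* Choose $z$ and $\zeta$ independently and uniformly from fundamental domains of $\Gamma$ and $\Gamma^*$, and set $Jg=\Theta_{z,\zeta}(g)$. Averaging first over $\zeta$ and then over $z$ gives $\mathbb E|Jg|^2=\|F\|_2^2=\|g\|_2^2$. Thus $J$ extends to an isometry. The uniform bound follows from Theorem 3.2, because balls of $L_\infty(\Omega)$ are absolutely convex and closed in $L_2(\Omega)$.

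Let $\varphi_i$ be the orthonormal axes of the ellipsoid. Almost surely, $|\sum_it_i\alpha_iJ\varphi_i|\le C$ for all finitely supported rational vectors $t$ with $|t|\le1$. Hence $\sum_i\alpha_i^2|J\varphi_i|^2\le2C^2$. Take expectations. □

Up to the constant, this is the condition for the ellipsoid to lie in the closed absolutely convex hull of its own axes $\varphi_i$.

## IV. Upper Bounds and Algorithms

*Theorem 4.1:* Let $d\ge3$, $1\le q\le2\le p\le\infty$, and $0<\gamma<1/2$. Let $\phi$ be a real Schwartz function with $\|\phi\|_2=1$ and $\int\phi\ne0$. For $n\ge3$ and $1\le K\le(\log n)^\gamma$,

$$c(nK^2)^{-r/d}\le\mathrm{dist}_{n,K}(W_p^{r,d},H(\phi),L_q)\le C(nK^2)^{-r/d}.$$

For bounded $K$, the same conclusion holds in every dimension.

By Lemma 2.2, the statement is false for $\gamma>1/2$. The lower bound is contained in Theorem 3.1, and it suffices to prove the upper bound for $p=q=2$.

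### A. Periodic and Isotropic Atoms

We begin with three reductions. First, we may assume that $n$ is large, and we may use $Cn$ terms with $\sum c_k^2\le CK^2\|f\|_2^2$. To recover the stated form, replace $n$ by a fixed fraction of $n$, increase $\gamma$ slightly, and apply (1).

Second, dilating $\phi$ does not change $H(\phi)$. We may therefore assume that $|\hat\phi(\eta)|\ge c$ for $|\eta|\le2\sqrt d$.

Third, we may work on the torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. Rescale the cube to $[0,1/2]^d$. Stein's extension operator [20, Ch. VI] is bounded on $L_2$ and on $H^r=W_2^r$ simultaneously. Together with a cutoff, it extends $f$ to a periodic function $F$ with $\|F\|_{H^r}\le C$ and $\|F\|_2\le C\|f\|_2$. We approximate $F$ by periodized atoms $G=\sum_{k\in\mathbb Z^d}g(\cdot+k)$, whose Fourier coefficients are $\hat g(\xi)$, $\xi\in\mathbb Z^d$.

All atoms used below have $\|A^{-1}\|\le Cn^{-1/(2d)}$. By rapid decay, $G$ then differs in $L_2(I^d)$ by at most $C_Mn^{-M}$ from the sum of its at most $4^d$ terms centered in $[-1,2]^d$. Returning to ordinary atoms thus multiplies the number of terms and the sum of squared coefficients by at most $4^d$, and adds a negligible error.

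Let $\Pi_N$ denote the orthogonal projection onto the frequencies in $[-N,N]^d$. The following estimate is of a known type, and we allocate terms to scales in the spirit of [9].

*Lemma 4.1:* If $\|F\|_{H^r}\le C$, there is a sum $h$ of at most $Cn$ periodized atoms, with $\sum c_k^2\le C\|F\|_2^2$, such that

$$\|F-h\|_2\le C\min\{n^{-r/d},\|F\|_2\},\qquad\|F-h\|_{H^r}\le C.\tag{6}$$

*Proof:* First let $P=\Pi_NP$, and let $R\ge3$ be an integer. Let $G$ be the periodization of $N^{d/2}\phi(Nx)$, and let $P^\sharp$ have Fourier coefficients $\hat P/\hat G$ in $[-N,N]^d$ and zero elsewhere. Set

$$h_P=(RN)^{-d}\sum_yP^\sharp(y)G(\cdot-y),$$

where $y$ runs over the grid of spacing $1/(RN)$ in $\mathbb T^d$. The squared coefficients sum to $(RN)^{-d}\|P^\sharp\|_2^2\le C\|P\|_2^2$. The only possibly nonzero Fourier coefficients of $h_P$ are

$$\hat h_P(\xi+RNk)=\hat P(\xi)\frac{\hat\phi(\xi/N+Rk)}{\hat\phi(\xi/N)},\qquad|\xi|_\infty\le N,\quad k\in\mathbb Z^d.$$

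Consequently,

$$\|h_P-P\|_2+N^{-r}\|h_P-P\|_{H^r}\le C_MR^{-M}\|P\|_2.\tag{7}$$

Now let $2^J\le n^{1/d}<2^{J+1}$ and $j_0=\lfloor J/2\rfloor$. Decompose $\Pi_{2^J}F$ into $P_{j_0}=\Pi_{2^{j_0}}F$ and $P_j=(\Pi_{2^j}-\Pi_{2^{j-1}})F$, $j_0<j\le J$. Apply the construction to $P_j$ with $N=2^j$ and $R_j=3\lceil2^{(J-j)/2}\rceil$, and add the results. There are $\sum_j(2^jR_j)^d\le Cn$ terms, and their squared coefficients sum to at most $C\|F\|_2^2$.

For all $j$, including $j_0$, we have $\|P_j\|_2\le C2^{-Jr}R_j^{4r}$. With $M=4r+1$, the right side of (7) is therefore at most $CR_j^{-1}\min\{2^{-Jr},\|F\|_2\}$. Summing over $j$ and adding $F-\Pi_{2^J}F$ gives (6). □

This proves Theorem 4.1 for bounded $K$ in every dimension. In Sections IV-B to IV-D we assume $d\ge3$.

### B. Elongated Atoms

Let $N$ be a positive integer, $m=N^d$, $1\le L\le\sqrt N$, and $D_L=\mathrm{diag}(L,1,\ldots,1)$. Let $\nu$ be the Haar probability measure on $\mathbb T^d\times O(d)$. For $\theta=(y,O)$, let $G_\theta$ be the periodization of

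$$(m/L)^{1/2}\phi(ND_L^{-1}O(x-y)).$$

We call it an atom of *type* $(N,L)$. It has length $L/N$ in the direction $\omega=O^Te_1$ and width $1/N$ in the other directions. Its Fourier coefficients have modulus $(L/m)^{1/2}|\hat\phi(D_LO\xi/N)|$, so

$$|\hat G_\theta(\xi)|\le C_M(L/m)^{1/2}(1+|\xi|/N)^{-M}(1+L|\omega\cdot\xi|/N)^{-M}.\tag{8}$$

Put $S(\xi)=m\int|\hat G_\theta(\xi)|^2d\nu$ and $\beta(\xi)=\min\{L,N/|\xi|\}$. For $|\xi|_\infty\le N$, the directions with $|\omega\cdot\xi|\le N/L$ have measure at least $c\beta(\xi)/L$. By our normalization of $\hat\phi$,

$$S(\xi)\ge c\beta(\xi)\ge c/\sqrt d.\tag{9}$$

Define the real function $\tilde G_\theta$ by giving it Fourier coefficients $\hat G_\theta/S$ in $[-N,N]^d$ and zero elsewhere. Integrating first in $y$ and comparing Fourier coefficients, we find for every real $F\in L_2$

$$\Pi_NF=m\int\langle F,\tilde G_\theta\rangle G_\theta\,d\nu,\tag{10}$$

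$$m\int\langle F,\tilde G_\theta\rangle^2d\nu\le C\|F\|_2^2,\qquad m\int\langle F,G_\theta\rangle^2d\nu\le CL\|F\|_2^2.\tag{11}$$

Because $L\le N$, the majorant in (8) varies by a bounded factor on unit cubes. Its sums can thus be estimated by integrals. This gives the first three of the following bounds, and the last follows by a change of variables:

$$\begin{gathered}\|G_\theta\|_2\le C,\qquad\|G_\theta-\Pi_{RN}G_\theta\|_2\le C_MR^{-M},\\ \|\tilde G_\theta\|_\infty\le C(m/L)^{1/2},\qquad\|G_\theta\|_1\le C(L/m)^{1/2}.\end{gathered}\tag{12}$$

The next lemma is where $d\ge3$ is needed.

*Lemma 4.2:* For every Hilbert–Schmidt operator $T$ on real $L_2(\mathbb T^d)$,

$$m^2\iint\langle T\tilde G_\theta,\tilde G_{\theta'}\rangle^2\,|\langle G_\theta,G_{\theta'}\rangle|\,d\nu(\theta)\,d\nu(\theta')\le CL^{-1/2}\|T\|_{\rm HS}^2.$$

*Proof:* Let $\alpha(\theta,\theta')$ be the sine of the angle between $\omega$ and $\omega'$. Bound $\sum_\xi|\hat G_\theta||\hat G_{\theta'}|$ by an integral using (8), and take $\omega\cdot\xi$ and $\omega'\cdot\xi$ as two of the coordinates. This gives

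$$|\langle G_\theta,G_{\theta'}\rangle|\le\frac C{L\,\alpha(\theta,\theta')}.\tag{13}$$

Fix $\theta$, and let $\mathcal C$ be the set where $\alpha(\theta,\theta')\le L^{-1/2}$. The corresponding directions form two spherical caps. Their intersection with an equatorial band of width $t$ has measure at most $CL^{-(d-2)/2}\min\{t,1\}$. Summing (8) over dyadic bands around $\xi^\perp$ yields

$$m\int_{\mathcal C}|\hat G_{\theta'}(\xi)|^2d\nu(\theta')\le CL^{-1/2}\beta(\xi).$$

Divide by $S(\xi)^2$ and use (9). Since $\mathcal C$ places no restriction on the center, we obtain

$$m\int_{\mathcal C}\langle F,\tilde G_{\theta'}\rangle^2d\nu(\theta')\le CL^{-1/2}\|F\|_2^2.$$

Take $F=T\tilde G_\theta$. On $\mathcal C$ use this estimate and (12), and off $\mathcal C$ use (13) and (11). The expression in the lemma is then at most $CL^{-1/2}m\int\|T\tilde G_\theta\|_2^2d\nu$. Expanding $T\tilde G_\theta$ in an orthonormal basis and using (11) again completes the proof. □

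### C. Random Functions

By (10) and (11), every $F=\Pi_NF$ is an integral of atoms with total weight at most $C\sqrt m\|F\|_2$. For sums of many independent terms, we now reduce this weight by the factor $\sqrt{\log L}$. Norms of weights are taken with respect to $\nu$.

*Lemma 4.3:* Let $Y=\sum_kY_k$ be a finite sum of independent mean-zero random elements of real $L_2(\mathbb T^d)$, with covariance operator $\Sigma$. Suppose that $L$ exceeds a suitable constant, and that for some $\sigma>0$

$$\mathrm{tr}\,\Sigma\le\sigma^2,\qquad\|\Sigma\|_{\rm HS}^2\le\frac{\sigma^4L^{1/8}}m,\qquad\|Y_k\|_1\le\frac{\sigma L^{1/4}}m.\tag{14}$$

Then there is a weight $w(\theta)$, depending on the $Y_k$, such that

$$\mathbb E\|w\|_1\le C\sigma\sqrt{\frac m{\log L}},\qquad\mathbb E\|w\|_2^2\le C\sigma^2L^{1/8}\frac m{\log L},$$

$$\mathbb E\Big\|\Pi_NY-\int wG_\theta\,d\nu\Big\|_2^2\le C\sigma^2L^{-1/8}.$$

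*Proof:* By scaling, assume $\sigma^2=m$. Put

$$X_k(\theta)=\langle Y_k,\tilde G_\theta\rangle,\quad v(\theta)=1+\sum_k\mathbb EX_k(\theta)^2,\quad t^2=\tfrac18\log L,\quad\tau(\theta)=\frac t{\sqrt{v(\theta)}}.$$

By (11), $\int v\,d\nu\le C$. By (12) and (14), $|\tau X_k|\le CtL^{-1/4}\le1$. The Riesz product $W=\prod_k(1+\tau X_k)$ is therefore nonnegative, with $\mathbb EW=1$ and $\mathbb EW^2\le e^{t^2}=L^{1/8}$. Define

$$w=m(W-1)/\tau.$$

Then $\mathbb E|w|\le2m\sqrt v/t$ and $\mathbb Ew^2\le m^2vL^{1/8}/t^2$. Integration gives the first two assertions.

Let $\Delta=\tau^{-1}(W-1-\tau\sum_kX_k)$. By (10),

$$\int wG_\theta\,d\nu-\Pi_NY=m\int\Delta(\theta)G_\theta\,d\nu.\tag{15}$$

Let $\Sigma_k$ be the covariance of $Y_k$. Fix $\theta,\theta'$, write $\tau=\tau(\theta)$ and $\tau'=\tau(\theta')$, and put $\rho_k=\langle\Sigma_k\tilde G_\theta,\tilde G_{\theta'}\rangle$ and $x_k=\tau\tau'\rho_k$. By the Cauchy–Schwarz inequality, $\sum|x_k|\le t^2$. Independence gives

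$$\mathbb E\,\Delta(\theta)\Delta(\theta')=\frac1{\tau\tau'}\Big(\prod_k(1+x_k)-1-\sum_kx_k\Big).$$

Replace the factors $1+x_k$ by $e^{x_k}$ one at a time, and use $|e^x-1-x|\le x^2e^{|x|}$. The expression in parentheses has modulus at most $e^{t^2}[(\sum x_k)^2+\sum x_k^2]$. Since $\tau\tau'\le t^2$,

$$|\mathbb E\,\Delta(\theta)\Delta(\theta')|\le t^2L^{1/8}\Big[\Big(\sum_k\rho_k\Big)^2+\sum_k\rho_k^2\Big].$$

Apply Lemma 4.2 to $\Sigma$ and to each $\Sigma_k$. These operators are positive, so $\sum_k\|\Sigma_k\|_{\rm HS}^2\le\|\Sigma\|_{\rm HS}^2\le mL^{1/8}$. The expected squared norm of (15) is thus at most $Ct^2L^{-1/4}m\le CL^{-1/8}m$. □

The error of Maurey's sampling is a random function of this kind.

*Lemma 4.4:* Let $P=\int wG_\theta\,d\nu$, with atoms of type $(N,L)$ and $\|w\|_1\le B$. There is a random sum $h$ of at most $n$ such atoms, with $\sum c_k^2\le B^2/n$, for which $Y=P-h$ is a sum of $n$ independent mean-zero terms satisfying

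$$\mathrm{tr}\,\Sigma\le\frac{CB^2}n,\qquad\|\Sigma\|_{\rm HS}^2\le\frac{CB^2L\|w\|_2^2}{n^2m},\qquad\|Y_k\|_1\le\frac{CB}n\sqrt{\frac Lm},$$

$$\mathbb E\|Y-\Pi_{RN}Y\|_2^2\le C_MR^{-2M}B^2/n.$$

*Proof:* Independently for $k=1,\ldots,n$, let $Z_k=(B/n)\,\mathrm{sgn}(w(\theta))G_\theta$ with probability $|w(\theta)|d\nu/B$, and let $Z_k=0$ with the remaining probability. Put $h=\sum Z_k$ and $Y_k=\mathbb EZ_k-Z_k$. All bounds except the second follow from (12). For the second, note that $0\le\Sigma\le(B/n)\int|w|\,G_\theta\otimes G_\theta\,d\nu$. Hence

$$\|\Sigma\|_{\rm HS}^2\le\frac{B^2}{n^2}\iint|w(\theta)w(\theta')|\langle G_\theta,G_{\theta'}\rangle^2d\nu\,d\nu.$$

Now use $2|w(\theta)w(\theta')|\le w(\theta)^2+w(\theta')^2$, together with (11) and (12). □

We can now show that random signs could not have replaced the theta series in Section III.

*Corollary 4.1:* Let $d$ and $\phi$ be as in Theorem 4.1, with $d\ge 3$, and let $\psi\in C_c^\infty((0,1)^d)$ be real with $\|\psi\|_2=1$. Consider the unit vectors

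$$f_\epsilon(x)=\sum_{i\in\{0,\ldots,N-1\}^d}\epsilon_i\psi(Nx-i),\qquad\epsilon_i=\pm1.$$

For every $\delta\in(0,1)$ there is $C_\delta$ such that, for large $N$ and $n=\lceil C_\delta N^d/\log N\rceil$, a fraction at least $1-\delta$ of these functions satisfy $\sigma_{n,1}(f_\epsilon,H(\phi))_2\le\delta$.

*Proof:* As $\|\nabla f_\epsilon\|_2\le CN$, we can fix an integer $R$ with $\|f_\epsilon-\Pi_{RN}f_\epsilon\|_2\le\delta/4$ for all signs. For independent uniform signs, $\mathrm{tr}\,\Sigma=1$, $\|\Sigma\|_{\rm HS}^2=N^{-d}$, and every summand has $L_1$ norm at most $N^{-d}$. Thus Lemma 4.3 applies for large $N$, with $\sigma=1$ and type $(RN,\sqrt N)$.

By Markov's inequality, with probability at least $1-\delta$ the function $\Pi_{RN}f_\epsilon$ is within $\delta/4$ of an integral of total weight at most $B=C'_\delta(N^d/\log N)^{1/2}$. Sample this integral by Lemma 4.4 with $\lceil C_1B^2/\delta^2\rceil$ terms. For large $C_1$, some outcome has error at most $\delta/4$ and $\sum c_k^2\le4^{-d}$. Finally, return to ordinary atoms. □

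### D. Proof of the Upper Bound

Subtract from $F$ the sum given by Lemma 4.1, and call the remainder $F_1$. We may assume $F_1\ne0$. Set

$$\varepsilon=\frac{1-2\gamma}4,\qquad s=\Big\lceil\frac{1+r/d}\varepsilon\Big\rceil,\qquad R=\big\lceil(\log n)^{2\varepsilon/(sd)}\big\rceil.$$

For $0\le j\le s$, let $N_j=R^j\lceil(nK^2)^{1/d}\rceil$ and $m_j=N_j^d$. Let $L_0=1$, and $L_j=n^{50^{j-s}/(2d)}$ for $j\ge1$. For large $n$,

$$n\le m_j\le Cn(\log n)^{1-2\varepsilon},\qquad L_j\le\sqrt{N_j},\qquad L_{j+1}\ge(L_j\log n)^{25}.\tag{16}$$

We construct integrals $P_j=\int w_jG_\theta\,d\nu$, with atoms of type $(N_j,L_j)$, and numbers $B_j$ such that

$$\|w_j\|_1\le B_j,\qquad\|w_j\|_2\le L_jB_j.\tag{17}$$

Start with $P_0=\Pi_{N_0}F_1$. By (10) and (11), condition (17) holds with $B_0=C\sqrt n\,K\|F_1\|_2$. By (6),

$$\|F_1-P_0\|_2\le C(nK^2)^{-r/d}.\tag{18}$$

Given $P_j$ with $j<s$, let $h_j$ be the random $n$-term sum of Lemma 4.4. We apply Lemma 4.3 to $Y=P_j-h_j$, with type $(N_{j+1},L_{j+1})$ and $\sigma=CB_j/\sqrt n$. By Lemma 4.4 and (17), the hypotheses (14) hold provided that

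$$CL_j^3\,\frac{m_{j+1}}{m_j}\le L_{j+1}^{1/8},\qquad CL_j^{1/2}\frac{m_{j+1}}{\sqrt{nm_j}}\le L_{j+1}^{1/4}.$$

Both follow from (16) for large $n$.

By Markov's inequality, there is an outcome at which the three quantities in the conclusion of Lemma 4.3, and $\|Y-\Pi_{N_{j+1}}Y\|_2^2$, are each at most five times the bound on their expectation. Fix this outcome. It determines $h_j$ and a new weight $w_{j+1}$. Since $\log L_{j+1}\ge c\log n$, it follows from (16) that (17) holds at the next stage with

$$B_{j+1}=C(\log n)^{-\varepsilon}B_j.$$

Moreover,

$$\|P_j-h_j-P_{j+1}\|_2\le C_M\frac{B_j}{\sqrt n}\big(R^{-M}+L_{j+1}^{-1/16}\big).$$

At the last stage, Lemma 4.4 gives an $n$-term sum $h_s$ with $\|P_s-h_s\|_2\le CB_s/\sqrt n$.

Choose the constant $M$ so that $R^{-M}\le(\log n)^{-1-r/d}$. Add the errors, and use $s\varepsilon\ge1+r/d$ and (6). We get

$$\Big\|P_0-\sum_{j=0}^sh_j\Big\|_2\le C\frac{B_0}{\sqrt n}(\log n)^{-1-r/d}\le C(n\log n)^{-r/d}.$$

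Together with (18), this bounds the total error by $C(nK^2)^{-r/d}$. The number of terms is at most $Cn+(s+1)n$. Their squared coefficients sum to at most

$$C\|F\|_2^2+\sum_{j=0}^sB_j^2/n\le C\|F\|_2^2+CK^2\|F_1\|_2^2\le CK^2\|f\|_2^2.$$

By the reductions of Section IV-A, Theorem 4.1 follows. □

### E. Greedy Algorithms

For matching pursuit [15], the restriction on the coefficients holds automatically. Consider any iteration in $L_2(\mathbb R^d)$ of the form

$$f_k=f_{k-1}-c_kg_k,\qquad c_k=t_k\langle f_{k-1},g_k\rangle,\qquad0\le t_k\le1,$$

where the atoms $g_k\in\mathcal D$ are selected by an arbitrary rule.

*Corollary 4.2:* Let $d\ge1$, let $\mathcal D$ be admissible, and let $f_0=u_N$ with $N$ as in Lemma 3.3. For every $n$,

$$\|f_n\|_2^2\ge(1-CnN^{-d})\|u_N\|_2^2.$$

*Proof:* Step $k$ lowers the squared norm by $t_k(2-t_k)|\langle f_{k-1},g_k\rangle|^2\ge|c_k|^2$. The total decrease $E$ therefore satisfies $\sum|c_k|^2\le E$. By (5),

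$$E\le2\Big|\Big\langle u_N,\sum_kc_kg_k\Big\rangle\Big|\le CN^{-d/2}\sqrt{nE}.$$

Hence $E\le CnN^{-d}$, and the claim follows from $\|u_N\|_2\ge1/2$. □

Davis, Mallat, and Avellaneda [3] observed that pursuit residuals come to resemble a noise that correlates poorly with every atom. The functions $u_N$ are an explicit noise of this kind, common to all admissible dictionaries. The rate in Corollary 4.2 is, up to a constant, the rate at which one removes a vector with $N^d$ equal coordinates in an orthonormal basis.

Our results do not determine the dependence on growing $K$ in dimension two, or the exact order when $K$ is near or above $\sqrt{\log n}$. The matching upper bound has been proved only for $q\le2\le p$.
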